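# Certifying Noise-Stable Diffusion Classifiers: A Square-Root Law in the Number of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion classifier scores each of its $K$ classes with separate network calls. Certifying it by randomized smoothing, as Chen et al. (2024) do, takes order $NK$ logit evaluations, where $N=1/\Phi(-R/\sigma)$ for radius $R$ and noise level $\sigma$. We study how far this cost can be reduced, at fixed confidence, on inputs where the model is nearly unanimous under noise.

We prove that every black-box certifier needs $\Omega(N\sqrt K)$ evaluations in sufficiently high dimension. If exactly one class stably passes a likelihood-ratio test against the unconditional model, we find the optimal cost up to a constant factor. It is $\Theta(N\sqrt K)$ once $R/\sigma\ge\ln K$. If only the highest-scoring class is stable, $NK^{4/7+o(1)}$ evaluations suffice as $K$ and $\ln N/\ln K$ grow.

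The tight bounds follow from a general theorem. For large radius and dimension, certifying any function of noise-stable black boxes costs $\Theta(N)$ times its *quantum adversary bound*. All our certifiers are classical and are sound for every model.

## 1 Introduction

Diffusion classifiers predict the label whose conditional diffusion model best reconstructs the input [2, 3, 4]. Chen et al. [1] extend them to Gaussian-corrupted inputs and apply randomized smoothing [5, 6], obtaining strong certificates from one pretrained model. They identify running time as a main limitation, since the cost is the product of the numbers of noise samples, timesteps and classes.

Their variance reduction and their Sift-and-Refine algorithm reduce the timesteps spent on each class. However, every class is still evaluated on every noise sample. This looks unavoidable: a certificate needs about $N$ samples, and identifying the winner on one sample needs $K$ logits.

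We show that the two costs need not multiply. A certificate for class $y$ at $x$ must exclude a certificate for another class $y'$ at a nearby $x'$. Suppose that each certifier tests its own class on many samples and every other class on a few. The many tests of $y$ made from $x$ then reach far enough to meet the few tests of $y$ made from $x'$. For Gaussian noise and large radii, what matters is the *geometric mean* of the two sample sizes. It is therefore enough to spend about $N\sqrt K$ samples on the predicted class and $N/\sqrt K$ on each of the others.

Geometric means of query weights also define the adversary bound of quantum query complexity. We prove that this correspondence holds in general, with a matching lower bound against adaptive certifiers that may query arbitrary points. The factor $\sqrt K$ is the adversary bound of unstructured search.

Our contributions are as follows. Throughout, a certifier with budget $Q$ is guaranteed to succeed when noise changes the relevant outputs with probability at most $1/(10Q)$.

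- **A characterization.** In high dimension and at fixed confidence, we determine up to a constant factor the black-box cost of certifying any function of finitely many noise-stable components (Theorem 3.1).
- **A square-root law.** For diffusion classifiers, we prove an $\Omega(N\sqrt K)$ lower bound. For fixed $\sigma$, it needs only dimension polylogarithmic in $N$ and $K$. We match its exact form when a test against the unconditional model is stable (Theorem 3.3).
- **A certifier for the original decision rule.** When only the top logit is stable, we reduce $NK$ to $NK^{4/7+o(1)}$ for $N$ superpolynomial in $K$ (Theorem 3.6).

## 2 Background

### 2.1 Noised Diffusion Classifiers

Let $h(z,\sigma_t,j)\in[0,1]^D$ be a denoiser conditioned on $j\in[K]\cup\{\varnothing\}$, where $\varnothing$ denotes the unconditional model. A noised diffusion classifier assigns to $z=x+\sigma\epsilon$, with $\epsilon\sim\mathcal N(0,I)$, a logit $S_j(z)$ that approximates $\log p(z\mid j)$. For example, the APNDC of [1] has the form

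$$S_j(z)=-\sum_t w_t\,\|h(z,\sigma,\varnothing)-h(z_t,\sigma_t,j)\|^2. \tag{1}$$

Here $w_t>0$, $\sigma<\sigma_1<\sigma_2<\cdots$, and $z_t$ is $z$ noised up to level $\sigma_t$, with the noise shared among classes. Ties between logits are broken by class index.

We count evaluations of a single logit at a single point. Logits are written as deterministic functions. The upper bounds also cover Monte Carlo logits: regard the seed as an additional coordinate of $z$ whose law does not depend on $x$.

### 2.2 Randomized Smoothing

Let $\phi$ be the standard normal density, let $\bar\Phi=1-\Phi$ be its tail, and put

$$k=R/\sigma>0,\qquad N=1/\bar\Phi(k).$$

Fix an error level $\alpha\in(0,1/2]$. Even when all votes agree, the procedure of Cohen et al. [5] needs $\Theta(N\ln(1/\alpha))$ samples to certify radius $R$.

Sequential sampling [7, 8] adapts the sample size to the input, and Voráček [8] proves optimality for the underlying Bernoulli estimation problem. Class pruning [1, 3, 4] and early stopping of ensembles [7] save work within one sample. Multi-head diffusion [2] requires training a new network, and proxy certificates [9] give marginal guarantees. Ashtiani et al. [10] study black-box certification with label queries. To our knowledge, the dependence of certification cost on separately evaluated classes has not been determined.

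### 2.3 The Adversary Bound

Let $\Sigma$ be finite, let $\mathcal U\subseteq\Sigma^n$, and let $F:\mathcal U\to[K]$ be nonconstant. For a function $\psi$ of two nonnegative variables, consider

$$\min_{q\ge0}\ \max_{u\in\mathcal U}\sum_{i=1}^n q_{u,i}\quad\text{subject to}\quad\sum_{i:\,u_i\ne u'_i}\psi(q_{u,i},q_{u',i})\ge1\ \text{ whenever }F(u)\ne F(u'). \tag{2}$$

For $\psi(s,t)=\sqrt{st}$, its value $\mathrm{ADV}(F)$ is the positive-weight quantum adversary bound [11] in minimax form [12, 13]. It is at most a constant times the bounded-error quantum query complexity of $F$ [13, Theorem 3.1]. The choice $\psi(s,t)=\min(s,t)$ gives a classical adversary bound [12, 14].

## 3 Methodology

Section 3.1 characterizes the cost of certification. Section 3.2 applies the result to diffusion classifiers with an unconditional model, and Section 3.3 treats conditional logits alone.

### 3.1 The Query Complexity of Certification

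A *model* is a tuple $b=(b_1,\dots,b_n)$ of measurable maps $\mathbb R^D\to\Sigma$. A *certifier* receives $x\in[0,1]^D$, makes at most $Q$ randomized adaptive queries of the form $b_i(z)$, and returns a label or abstains.

The certifier is **sound** if every model $b$ has a classifier $g_b:\mathbb R^D\to[K]$ with the following property. For every $x$, the probability of returning a label $y$ while $g_b$ is not identically $y$ on the closed Euclidean ball $B(x,R)$ is at most $\alpha$. Randomized smoothing is sound, with $g_b$ the smoothed classifier. The definition permits any other choice of $g_b$.

The model is **$\delta$-stable** at $x$ with pattern $u\in\mathcal U$ if $\Pr[b(x+\sigma\epsilon)\ne u]\le\delta$. The certifier is **$\delta$-complete** if in this case it returns $F(u)$ with probability at least $0.9$.

Define

$$\psi_k(s,t)=\int\min\{s\phi(r),\,t\phi(r-2k)\}\,dr=\inf_{a\in\mathbb R}\big[s\bar\Phi(a)+t\bar\Phi(2k-a)\big]. \tag{3}$$

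The two forms agree because the Gaussian likelihood ratio is monotone. Let $\mathsf A_k(F)$ be the value of (2) for $\psi=\psi_k$.

> **Algorithm 1: Weighted certification.** Let $q$ attain $\mathsf A_k(F)$.
> 1. Read $u=b(x+\sigma\epsilon)$. Abstain if $u\notin\mathcal U$.
> 2. For each $i$, evaluate $b_i$ on $\lceil2q_{u,i}\ln(1/\alpha)\rceil$ fresh samples from $\mathcal N(x,\sigma^2I)$.
> 3. Return $F(u)$ if all answers agree with $u$. Otherwise abstain.

**Theorem 3.1.** *There is an absolute constant $C$ such that the following hold.*

*(a) Algorithm 1 is sound and makes at most $Q=2\mathsf A_k(F)\ln(1/\alpha)+2n$ queries. It is $\delta$-complete for $\delta\le1/(10Q)$.*

*(b) If $D\ge(2+k+\sigma+n)^C$ and $\delta\ge3e^{-\sqrt D/2}$, every sound, $\delta$-complete certifier needs at least $\mathsf A_k(F)/100$ queries. If distinct patterns agree only in coordinates where both equal a fixed symbol $0$, then $D\ge(2+k+\sigma+\ln n)^C$ suffices.*

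*Proof sketch (details in Appendices A.2 and A.3).* If a component should take different values near two close inputs, $\psi_k$ bounds from below the expected number of failed checks. This gives (a).

For (b), the expected query counts of a cheap certifier violate a constraint of (2) for some $u,u'$. We plant these patterns around two random inputs at distance $2R$, then join the two models along a separate hyperplane for each component. The certifier is unlikely to notice the change from either input, so it issues contradictory certificates. ∎

As $k\to0$, $\psi_k$ tends to the minimum, which defines the classical adversary bound. At large radii we obtain the quantum one.

**Corollary 3.2** (Proof in Appendix A.4). *For every $k>0$,*

$$\tfrac12N\,\mathrm{ADV}(F)\le\mathsf A_k(F)\le N\,\mathrm{ADV}(F)\,\exp\frac{\ln^2(n+1)}{8k^2}.$$

*Hence for fixed $\alpha$, for $k\ge\ln(n+1)$, and for $D,\delta$ satisfying both parts of Theorem 3.1, the optimal cost is $\Theta(N\cdot\mathrm{ADV}(F))$.*

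In this regime, a bounded-error quantum algorithm for $F$ with $T$ queries implies a classical certifier with $O(NT)$ queries.

### 3.2 The Square-Root Law

Fix a threshold $\lambda$, and say that class $j$ *passes* at $z$ if $S_j(z)-S_\varnothing(z)>\lambda$. We consider two conditions on an input $x$ and a class $y$, with $z\sim\mathcal N(x,\sigma^2I)$.

- **Stable test:** with probability at least $1-\delta$, class $y$ passes and no other class does.
- **Stable winner:** with probability at least $1-\delta$, class $y$ has the largest conditional logit.

For exact log-likelihoods, a uniform prior and $\lambda=\ln(K/2)$, passing means $p(j\mid z)>1/2$. Given $z$, the true class then fails with probability at most $2(1-\max_jp(j\mid z))$. Averaged over the data, the test therefore errs at most twice as often as the Bayes classifier for noisy inputs.

**Theorem 3.3** (Proof in Appendix A.4). *Let $K\ge2$, let $a_*$ solve $\bar\Phi(2k-a_*)=(K-1)\bar\Phi(a_*)$, and put $M=1/\bar\Phi(a_*)$. Then*

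$$N\sqrt{K-1}\ \le\ M\ \le\ N\sqrt{K-1}\,\exp\frac{\ln^2K}{8k^2}. \tag{4}$$

*(a) There is a sound certifier with at most $Q=2M\ln(1/\alpha)+4K$ logit evaluations that returns $y$ with probability at least $0.9$ under a stable test with $\delta\le1/(10Q)$.*

*(b) Let $D\ge(2+k+\sigma+\ln K)^C$. Suppose a sound certifier returns $y$ with probability at least $0.9$ whenever both conditions hold with $\delta=3e^{-\sqrt D/2}$. Then it needs at least $M/200$ logit evaluations.*

Since $M\ge K-1$, the bounds match within $O(\ln(1/\alpha))$ for every radius and every number of classes.

**Remark 3.4 (An explicit smoothed classifier).** One can instead test the candidate $y$ on $\lceil M\ln(1/\alpha)\rceil$ samples and each other class on $\lceil M\ln(1/\alpha)/(K-1)\rceil$ samples. This certifies $g=\arg\max_j\pi_j$, where $\pi_j(x)$ is the probability that $j$ passes under noise.

Indeed, each $\Phi^{-1}(\pi_j)$ is $1/\sigma$-Lipschitz [6]. If $g$ is not identically $y$ on the ball, then either $\pi_y(x)\le\Phi(a_*)$ or $\pi_j(x)\ge\bar\Phi(2k-a_*)$ for some fixed $j\ne y$. That one violation goes undetected with probability at most $\alpha$. Unequal Gaussian thresholds play a similar role in time–space trade-offs for nearest-neighbor search [16].

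**Remark 3.5 (Direct access to the denoiser).** The lower bound also holds for individual network calls, with $\sigma_1$ in place of $\sigma$. Given a Boolean model $b$, set

$$h(z,\sigma_1,j)=(1-b_j(z))\mathbf 1,\qquad h(z,\sigma_1,\varnothing)=\tfrac12\mathbf 1,$$

and let $h=0$ at all other levels. One query to $b$ simulates any network call. By (1), $S_j=-w_1D(1-b_j(z_1))$ and $S_\varnothing=-w_1D/4$. If $b$ is stable at noise $\sigma_1$ with pattern the unit vector $e_y$, then $y$ is a stable winner. The test is stable too when $|\lambda|<w_1D/4$.

### 3.3 Sifting Across Noise Samples

Suppose that only conditional logits are available. If their entire ranking is stable, take the pairwise comparisons as components. The maximum can be found with $O(\sqrt K)$ quantum comparisons [15], so Corollary 3.2 gives cost $O(N\sqrt K)$ for $k\ge2\ln K$ and fixed $\alpha$.

A stable winner is a weaker assumption, because the losing classes may be reordered arbitrarily from one sample to the next. We handle it by generating the noise in stages along a tree, as in splitting methods for rare events [17]. Classes are eliminated as the tree branches.

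Partition $[K]$ into consecutive *level-$l$ blocks* of $B^l$ classes, with the last block possibly shorter. The parameters below are specified in Appendix A.5, and all noise vectors are independent.

> **Algorithm 2: Branch-and-sift** (in units where $\sigma=1$).
> 1. Let $y$ be the winner at one noisy sample.
> 2. For $1\le l<L$, check on $n_l$ fresh samples that $y$ wins its level-$l$ block.
> 3. Repeat $J$ times:
>    - Create $m_0$ level-0 nodes $x+s_0\epsilon$, each with class list $[K]$.
>    - For $l=1,\dots,L$, give each level-$(l-1)$ node $p$ exactly $m$ children $p+s\epsilon$.
>    - Each level-$l$ child $p'$ evaluates its parent's list at a *probe* $p'+r_l\epsilon$. It keeps the best listed class of each level-$l$ block.
> 4. Abstain if an evaluated class ever beats $y$. Otherwise return $y$.

**Theorem 3.6** (Proof in Appendix A.5). *Let $K\ge3$ and $k^2\ge\ln K$. In every dimension, Algorithm 2 is sound and makes at most*

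$$Q=N\ln(1/\alpha)\;K^{\frac47+O\left((\ln K)^{-1/3}+(\ln K)/k^2\right)}$$

*logit evaluations. It returns $y$ with probability at least $0.9$ whenever $y$ is a stable winner with $\delta\le1/(10Q)$.*

Each tree starts with about $NK^{-3/7}$ nodes that carry $K$ classes. It ends with about $NK^{1/7}$ nodes that carry $K^{3/7}$ classes. A rival class that passes Step 2 at a nearby input is likely to survive on a branch heading toward that input.

## 4 Discussion

**Size of the saving.** Take $K=1000$, $R=3.2\sigma$ and $\alpha=10^{-3}$. The standard procedure needs about $10^4$ samples, hence $10^7$ logits. Since $\bar\Phi(2.2)>999\,\bar\Phi(4.2)$, we have $M<7.5\times10^4$, and Theorem 3.3 uses fewer than $1.1\times10^6$ logits. These are operation counts, and we report no experiments.

**The stability requirement.** Our certifiers visit more noisy points than the standard one, so they need a smaller $\delta$. In the example, our guarantee asks for about $10^{-7}$, whereas a unanimous standard vote needs about $10^{-5}$. In general, by (5) below, a smoothing margin $\sigma\Phi^{-1}(1-\delta)$ of $R+(\sigma/k)\ln(10Q/N)$ suffices. For fixed $\alpha$ and $k^2\gg\ln K$, this is $(1+o(1))R$.

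## 5 Conclusion

On sufficiently stable inputs, the numbers of samples and classes need not multiply in the cost of certifying a diffusion classifier. In high dimension, no black-box method reduces the class factor below order $\sqrt K$, and a stable test against the unconditional model attains this at large radii. Under the stable-winner assumption alone, the optimal exponent at large radii lies in $[1/2,4/7]$. We leave its exact value open.

## Appendix A: Proofs

### A.1 Conventions and Lemmas

Lengths are measured in units of $\sigma$, so the noise is standard and the radius is $k$. We use Gaussian concentration and the standard bounds

$$\bar\Phi(a+t)\le e^{-at-t^2/2}\,\bar\Phi(a),\qquad a\le\frac{\phi(a)}{\bar\Phi(a)}\le a+1\qquad(a,t\ge0). \tag{5}$$

By (3), $\psi_k$ is symmetric, homogeneous of degree one and nonincreasing in $k$, with $\psi_k(1,1)=2/N$. In particular, $q\equiv N/2$ is feasible in (2), so

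$$\mathsf A_k(F)\le nN/2. \tag{6}$$

Both algorithms choose a candidate (a pattern or a class) and then check it with fresh randomness. Call an input–candidate pair *supported* if the check accepts it with probability greater than $\alpha$.

**Lemma A.1.** *Suppose that, for every model, any two supported pairs whose inputs are within distance $2k$ have the same label. Then the certifier is sound.*

*Proof.* Let $g_b(z)$ be the label of any supported pair whose input is within distance $k$ of $z$, and let it be $1$ if there is none. The hypothesis makes this well defined. Condition on the candidate. If the pair is supported, its certificate is true. Otherwise the certificate is issued with probability at most $\alpha$. ∎

**Lemma A.2.** *For $s,t>0$,*

$$\frac2N\sqrt{st}\,\exp\Big(-\frac{\ln^2(s/t)}{8k^2}\Big)\le\psi_k(s,t)\le\frac2N\sqrt{st}.$$

*Proof.* Put $\mu=\ln(s/t)/(2k)$. Shifting the variable in (3) gives

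$$\psi_k(s,t)=\sqrt{st}\,e^{-k^2/2}H(\mu),\qquad H(\mu)=\int\phi(r+\mu)e^{-k|r|}\,dr.$$

The function $e^{-k|r|}$ is a mixture of indicators of centered intervals. Translating a centered interval cannot increase its Gaussian mass, so $H(\mu)\le H(0)$. By symmetry,

$$H(\mu)=e^{-\mu^2/2}\int\phi(r)\cosh(\mu r)e^{-k|r|}\,dr\ge e^{-\mu^2/2}H(0).$$

Finally, $e^{-k^2/2}H(0)=\psi_k(1,1)=2/N$. ∎

### A.2 The Upper Bound: Theorem 3.1(a)

The query count is immediate, and completeness follows from a union bound over at most $Q$ samples.

For soundness, let $\|x-x'\|=2\kappa\le2k$ and $F(u)\ne F(u')$. Put

$$p_i=\Pr[b_i(x+\epsilon)\ne u_i],\qquad p_i'=\Pr[b_i(x'+\epsilon)\ne u_i'].$$

If $u_i\ne u_i'$, the sets $\{b_i\ne u_i\}$ and $\{b_i\ne u'_i\}$ cover $\mathbb R^D$. Integrating the smaller of the two weighted Gaussian densities gives

$$q_{u,i}\,p_i+q_{u',i}\,p_i'\ge\psi_\kappa(q_{u,i},q_{u',i})\ge\psi_k(q_{u,i},q_{u',i}).$$

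By (2), the product of the two acceptance probabilities is at most

$$\exp\Big(-2\ln(1/\alpha)\sum_i(q_{u,i}p_i+q_{u',i}p_i')\Big)\le\alpha^2.$$

The two pairs cannot both be supported, and Lemma A.1 applies. ∎

### A.3 The Lower Bound: Theorem 3.1(b)

The proof combines the query-weight argument of the adversary method [12] with the half-space extremizers of randomized smoothing [5].

Move the origin to the center of the cube, which becomes $[-1/(2\sigma),1/(2\sigma)]^D$. Set

$$\rho=D^{2/5},\qquad W=D^{1/4},\qquad\Delta=4kD^{1/10}+1,\qquad A=k+1+\sqrt{2\ln n}.$$

For a large absolute constant $C$, the assumption $D\ge(2+k+\sigma+\ln n)^C$ gives $k<\rho$, $\Delta\le W$, $\rho+2W\le\sqrt D$, and

$$\frac1W+\frac{3kW}\rho+\frac{4AW}{\sqrt D}\le\frac1{2A},\qquad e^{-(W-2)^2/2}\le\bar\Phi(A),\qquad 2De^{-D^{1/5}/(8\sigma^2)}\le0.01. \tag{7}$$

The stronger assumption, with $n$ in place of $\ln n$, also gives $n\Delta/W\le1/14$.

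**Step 1: Stable models.** For $\|x\|=\rho$, define the 1-Lipschitz function

$$\chi_x(z)=\max\big\{\|z-x\|-\sqrt D,\ |\langle z-x,x\rangle|/\rho\big\}.$$

Partition $\mathbb R^D$ into cubical cells of diameter $1/W$. Let $\theta(z)$ be constant on each cell, with independent values uniform on $[W,2W]$. Fix a symbol $0\in\Sigma$ and put

$$b^{x,u}_i(z)=\begin{cases}u_i&\text{if }\chi_x(z)\le\theta(z),\\0&\text{otherwise.}\end{cases}$$

Gaussian concentration gives $\Pr[\chi_x(x+\epsilon)>W]\le3e^{-W^2/2}\le\delta$. So for every $\theta$, this model is $\delta$-stable at $x$ with pattern $u$.

**Step 2: A random pair of inputs.** Draw $x$ uniformly from the sphere of radius $\rho$. Draw $x'$ uniformly from the points of that sphere at distance $2k$ from $x$, and put $v=(x'-x)/(2k)$. The pair is exchangeable and independent of $\theta$. By the spherical cap bound and (7), each point lies in the cube with probability at least $0.99$. On inputs outside the cube, let the certifier abstain without querying.

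If $\min\{\chi_x(z),\chi_{x'}(z)\}\le2W$, then $\|z\|\le2\sqrt D$. Since $\langle z-x,x\rangle=\langle z,x\rangle-\rho^2$, such a point satisfies

$$|\chi_x(z)-\chi_{x'}(z)|\le\max\{2k,\ 2k\|z\|/\rho\}\le\Delta-1. \tag{8}$$

We claim that for fixed $x$, fixed $z$ with $\chi_x(z)\le3W$, and every $a\in\mathbb R$,

$$\Pr_{x'}\big[\langle z-x,v\rangle>a-1/W\big]\le7\bar\Phi(a)+\frac7{nN}. \tag{9}$$

By (5), $\bar\Phi(A)\le1/(nN)$, and also $7\bar\Phi(1)>1$. It therefore suffices to prove the bound $7\bar\Phi(a)$ for $1\le a\le A$. Write

$$v=-\frac k{\rho^2}x+\sqrt{1-k^2/\rho^2}\,\frac\xi{\|\xi\|},$$

where $\xi$ is standard Gaussian in $x^\perp$. The first term contributes at most $3kW/\rho$ to $\langle z-x,v\rangle$. We have $\langle z-x,\xi\rangle=rG$, with $G$ standard normal and $0\le r\le\sqrt D+3W$. Moreover, $\|\xi\|\ge\sqrt D-W$ except with probability $e^{-(W-2)^2/2}\le\bar\Phi(a)$.

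Outside this exception, the event in (9) implies

$$G>\Big(a-\frac1W-\frac{3kW}\rho\Big)\Big(1-\frac{4W}{\sqrt D}\Big)\ge a-\frac1{2A}.$$

By (5), this has probability at most $e^{(a+1)/(2A)}\bar\Phi(a)\le e\,\bar\Phi(a)$. This proves (9).

**Step 3: Joining two models.** Suppose $Q<\mathsf A_k(F)/100$. By (6), $Q<nN/200$.

Call the run on input $x$ and model $b^{x,u}$ the *reference run*. Let $q_{u,i}$ be its expected number of queries to component $i$, averaged over $x$, $\theta$ and the certifier's coins. Then $\sum_iq_{u,i}\le Q$, so $100q$ is infeasible in (2).

By (3), there are $u,u'$ with $F(u)\ne F(u')$, and real numbers $a_i$ for $i\in I=\{i:u_i\ne u'_i\}$, such that

$$\sum_{i\in I}\big[q_{u,i}\bar\Phi(a_i)+q_{u',i}\bar\Phi(2k-a_i)\big]<0.01. \tag{10}$$

Put $a_i=k$ for $i\notin I$. Using the same $\theta$ on both sides, define

$$\tilde b_i(z)=\begin{cases}b_i^{x,u}(z)&\text{if }\langle z-x,v\rangle\le a_i,\\ b_i^{x',u'}(z)&\text{otherwise.}\end{cases}$$

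**Step 4: The change is rarely detected.** Run the certifier at $x$ on $\tilde b$ with the coins of the reference run. The runs coincide unless the reference run makes a query $(i,z)$ on which the two models differ. Such a query has $\langle z-x,v\rangle\ge a_i$. One of its two answers is nonzero, so (8) applies and $\chi_x(z)\le3W$.

Given $x$, the reference run is independent of $x'$. By (9), the probability of such a query with $i\in I$ is at most

$$7\sum_{i\in I}q_{u,i}\bar\Phi(a_i)+\frac{7Q}{nN}\le7\sum_{i\in I}q_{u,i}\bar\Phi(a_i)+0.035.$$

For $i\notin I$, a difference forces $\theta(z)$ to lie between $\chi_x(z)$ and $\chi_{x'}(z)$. Call a cell with center $c$ *critical* if $|\theta(c)-\chi_x(c)|\le\Delta$. By (8), the cell of $z$ is then critical, and its center satisfies $\langle c-x,v\rangle>k-1/W$.

When the reference run first visits a cell, the value of $\theta$ there is independent of its history. It therefore visits at most $2Q\Delta/W$ critical cells in expectation. Being critical does not depend on $x'$ and implies $\chi_x(c)\le3W$. Applying (9) with $a=k$ to the centers bounds the contribution of all $i\notin I$ by

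$$\frac{2Q\Delta}W\cdot\frac{14}N\le0.14\,\frac{n\Delta}W\le0.01.$$

If $u_i=u_i'=0$ for all $i\notin I$, this contribution is zero. This is the only use of the stronger assumption on $D$.

**Step 5: Contradiction.** Since $\langle z-x',-v\rangle=2k-\langle z-x,v\rangle$, Step 4 also holds at $x'$, with $u'$ and $2k-a_i$. By (10), the two probabilities of divergence sum to at most $0.07+0.07+0.02=0.16$. Each reference run returns its intended label with probability at least $0.89$. On the model $\tilde b$, therefore,

$$\Pr[\text{output }F(u)\text{ at }x]+\Pr[\text{output }F(u')\text{ at }x']\ge1.62.$$

For some fixed $(x,x',\theta)$, both probabilities exceed $1/2\ge\alpha$. Soundness forces $g_{\tilde b}$ to equal both $F(u)$ and $F(u')$ at the midpoint, which is impossible. ∎

### A.4 Corollary 3.2 and Theorem 3.3

**Proof of Corollary 3.2.** By Lemma A.2, multiplying feasible weights for $\mathsf A_k$ by $2/N$ gives feasible weights for $\mathrm{ADV}$. This is the first inequality.

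For the second, take optimal weights for $\mathrm{ADV}$ and add $\mathrm{ADV}/n$ to each. The objective at most doubles, and any two weights now have ratio at most $n+1$. After multiplication by $\frac N2\exp(\ln^2(n+1)/(8k^2))$, they are feasible for $\mathsf A_k$.

Finally, $\mathrm{ADV}\ge1$ by Cauchy–Schwarz, and $k\ge\ln(n+1)$ gives $N\ge2e^{k^2/2}\ge n$. This absorbs the term $2n$ in Theorem 3.1(a). ∎

**Proof of Theorem 3.3.** Let $\mathcal U=\{e_1,\dots,e_K\}$ and $F(e_y)=y$. We first show that $\mathsf A_k(F)=M/2$. Taking $a=a_*$ in (3) gives

$$\psi_k(s,t)\le\frac{s+(K-1)t}M, \tag{11}$$

with equality if $s\phi(a_*)=t\phi(2k-a_*)$. Write $q_{y,j}$ for $q_{e_y,j}$. Summing the constraints of (2) over ordered pairs, for optimal $q$, yields

$$K(K-1)\le2\sum_{y\ne j}\psi_k(q_{y,y},q_{j,y})\le\frac{2(K-1)}M\sum_{j,y}q_{j,y}\le\frac{2K(K-1)}M\,\mathsf A_k(F).$$

Conversely, choose $s,t>0$ with equality in (11) and $s+(K-1)t=M/2$. The weights $q_{y,y}=s$ and $q_{y,j}=t$ for $j\ne y$ are feasible. Thus $\mathsf A_k(F)=M/2$.

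For these $s,t$, Lemma A.2 and the AM–GM inequality give

$$\frac12\le\frac{2\sqrt{st}}N\le\frac M{2N\sqrt{K-1}},$$

which is the lower bound in (4). The upper bound follows by comparing (11) with Lemma A.2 at $(s,t)=(K-1,1)$.

For (a), apply Theorem 3.1(a) to $b_j=\mathbf 1\{j\text{ passes}\}$. Each query costs two logits.

For (b), given any Boolean model $b$, set $S_\varnothing=0$ and $S_j=\lambda+2b_j-1$. Stability of $b$ with pattern $e_y$ implies both conditions of Section 3.2, and one query to $b$ simulates a logit evaluation. Distinct unit vectors agree only at zeros, so the last sentence of Theorem 3.1(b) applies. ∎

### A.5 Branch-and-Sift: Theorem 3.6

**Parameters.** Put

$$\Lambda=\ln K,\qquad L=\lceil\sqrt\Lambda\rceil,\qquad s^2=\frac{2\Lambda}{7Lk^2},\qquad\beta=e^{2k^2s^2}=K^{4/(7L)},\qquad B=\lceil\beta\rceil.$$

The assumptions give $(L+1)s^2\le2Ls^2\le4/7$ and $1/3\le ks\le\Lambda^{1/4}$. Define

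$$s_0^2=1-(L+1)s^2,\qquad r_l^2=(L+1-l)s^2,\qquad\eta=\phi(4),$$

$$\gamma=\sqrt{2\ln(8L/\eta)},\qquad d_l=k+2k(L-l)s^2+1/k+\gamma r_l.$$

The sample sizes are

$$m_0=\left\lceil\frac k{\phi\big((k-2kLs^2+1/k)/s_0\big)}\right\rceil,\qquad m=\left\lceil\frac{ks}{\phi\big(2ks+1/(ks)\big)}\right\rceil,$$

$$n_l=\left\lceil\frac{4L\ln(1/\alpha)}{\eta s\,\phi(d_l)}\right\rceil,\qquad J=\left\lceil\frac{2^{L+2}\ln(1/\alpha)}\eta\right\rceil.$$

**Completeness.** Since $s_0^2+ls^2+r_l^2=1$, every evaluated point has law $\mathcal N(x,I)$. The points are generated independently of the answers, and there are at most $Q$ of them. A union bound gives the claim.

**Cost.** Let $\lesssim$ hide a factor $\exp(O(\Lambda^{2/3}+\Lambda^2/k^2))$. Put $\tau=Ls^2$, so that $k^2\tau/2=\Lambda/7$. Then

$$\frac{(k-2k\tau+1/k)^2}{2s_0^2}=\frac{k^2}2\big(1-3\tau+O(\tau^2+s^2)\big)+O(1).$$

By (5), $N\ge k/\phi(k)$, so $m_0\lesssim NK^{-3/7}$. Also $m=O(ks\beta)$, so $m^l\lesssim\beta^l$ for $l\le L$. Level $l$ of one tree therefore costs

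$$m_0m^l\lceil K/B^{l-1}\rceil\lesssim NK^{4/7}\beta\lesssim NK^{4/7}.$$

For Step 2 of the algorithm, we have $kr_l\le\sqrt\Lambda$, and hence

$$d_l^2/2=k^2/2+2k^2s^2(L-l)+O\big(k^2\tau^2+\gamma\sqrt\Lambda+\gamma^2\big).$$

With $1/s\le3k$ and $B\le2\beta$, this gives

$$n_lB^l\lesssim N\beta^{L-l}\beta^l\ln(1/\alpha)=NK^{4/7}\ln(1/\alpha).$$

Finally, $L\lesssim1$ and $J\lesssim\ln(1/\alpha)$, and Step 1 costs no more than the first level of one tree. This proves the bound on $Q$.

**Soundness.** Suppose $(x,y)$ and $(x',y')$ are supported, where $y\ne y'$, $x'=x+2\kappa v$, $\|v\|=1$ and $0\le\kappa\le k$. Call $\langle z-x,v\rangle$ the *position* of $z$. The laws $\mathcal N(x,I)$ and $\mathcal N(x',I)$ have the same projection onto $v^\perp$.

Let $\nu$ have this projection, together with an independent position uniform on $[\kappa-s,\kappa+s]$. This measure is unchanged by exchanging the two inputs. We may therefore assume that $y'$ beats $y$ with $\nu$-probability at least $1/2$. We show that the trees grown from $x$ reject $y$ with high probability.

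*A branch reaches the midpoint.* Put $c_l=\kappa(1-2(L-l)s^2)$. A level-$l$ node is *on track* if its position lies in $[c_l,c_l+1/k]$.

Bounding the Gaussian density from below on this interval shows that each level-0 node is on track with probability at least $1/m_0$. For a child of an on-track node, the required increment ranges over an interval of length $1/k$ whose points have absolute value at most $2ks^2+1/k$. So the child is on track with probability at least $1/m$.

Choose the first on-track level-0 node, and then the first on-track child at each level. This produces a complete path with probability at least $(1-1/e)^{L+1}\ge2^{-L-1}$.

The choice depends only on the positions of the nodes. Condition on those positions, and suppose that the path exists. Its level-$l$ probe has position $\mathcal N(c,r_l^2)$ for some $c\in[c_l,c_l+1/k]$. Independently of this position, its projection onto $v^\perp$ has the common Gaussian law above.

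*The rival survives on this branch.* For $1\le l<L$, let $E_l$ be the set on which $y'$ does not win its level-$l$ block. Since $(x',y')$ passes Step 2 with probability greater than $\alpha$,

$$\Pr[x'+\epsilon\in E_l]\le\frac{\ln(1/\alpha)}{n_l}\le\frac{\eta s\,\phi(d_l)}{4L}.$$

The probe's position is within $\gamma r_l$ of $c$ except with probability $2e^{-\gamma^2/2}=\eta/(4L)$. On that range it is within $d_l$ of $2\kappa$, so the density of the probe relative to $\mathcal N(x',I)$ is at most $1/(s\phi(d_l))$.

Hence the probe lies in $E_l$ with probability at most $\eta/(2L)$. By a union bound, $y'$ stays in the list through level $L-1$ except with probability $\eta/2$.

*The last probe rejects.* At level $L$, we have $r_L=s$ and $|c-\kappa|\le1/k\le3s$. The density of the probe's position is thus at least $\eta/s$ on $[\kappa-s,\kappa+s]$. Its law dominates $2\eta\nu$, so $y'$ beats $y$ there with probability at least $\eta$. Class $y$ is itself still in the list unless the algorithm has already rejected.

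Each tree therefore rejects with probability at least $2^{-L-1}(\eta-\eta/2)=\eta2^{-L-2}$. All $J$ independent trees accept with probability at most $\alpha$, contradicting that $(x,y)$ is supported. Lemma A.1 completes the proof. ∎

## Appendix B: Limitations

The lower bounds concern black-box certifiers that are sound for all models and succeed on all sufficiently stable ones. The hard models are not trained diffusion models, so methods that inspect network weights or assume accurate scores might do better.

Our algorithms certify a fixed target radius. The classifier they certify may differ from the majority-vote classifier of [1] on less stable inputs. Theorem 3.6 has large constants and should be read as a statement about the exponent of $K$.
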